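# LOWER BOUNDS FOR INDEX-FREE GAUSS-NEWTON METHODS WITH UNLIMITED LINEAR ALGEBRA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Gauss-Newton method for Mangasarian's equations alternates linear algebra with nonlinear operations, and makes no use of the numbering of the variables. The same is true of most Newton and interior point methods. We bound from below the number of nonlinear steps of all such *index-free* methods. A method may read the whole matrix, perform any amount of exact linear algebra between steps, and choose its scalar parameters knowing the solution. It may not use random vectors or an ordering of the variables.

If the nonlinear operations act on vectors and on diagonals of matrices, order $\sqrt n$ steps are needed to reach relative error below $1/4$ on an explicit positive definite linear complementarity problem with condition number at most $2n$. This is sharp up to a logarithmic factor. If they act on all entries of matrices, order $n^{1/3}$ steps are needed. Both bounds also hold for approximating linear programs within a factor of two. For linear programs, a positive power of $n$ remains necessary when arrays with any fixed number of indices are allowed.

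AMS(MOS) Classification: 90C33, 90C05, 90C60

Keywords: Gauss-Newton method, Complementarity problem, Lower bounds

## SIGNIFICANCE AND EXPLANATION

One might hope to reduce the iteration count of a Newton-type method by a better reformulation, a better line search, or more linear algebra per iteration. This paper shows that, for methods which treat all variables alike, none of these gives a worst-case count that is polylogarithmic in the dimension. For the usual class of methods, the square root bound of interior point theory is the true order, up to a logarithm.

## 1. Introduction

For an $n\times n$ matrix $M$ and $q\in\Re^n$, the problem $LCP(M,q)$ asks for $z^*$ with

$$z^*\ge0,\qquad F(z^*):=Mz^*+q\ge0,\qquad z^{*T}F(z^*)=0 .$$

Mangasarian [1976] showed that this problem, and its nonlinear version, is equivalent to the system

$$G_i(z):=\theta(|F_i(z)-z_i|)-\theta(F_i(z))-\theta(z_i)=0,\qquad i=1,\dots,n,$$

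for any strictly increasing $\theta$ with $\theta(0)=0$. Subramanian [1985] proposed to solve it by the damped Gauss-Newton iteration

$$x^{k+1}=x^k-\omega_k\big(\nabla G(x^k)^T\nabla G(x^k)+\lambda_kI\big)^{-1}\nabla G(x^k)^TG(x^k).\tag{1.1}$$

His rates of convergence are local, and he identifies the linear systems as the main expense. His scheme leaves $\theta$ free, and one version inspects the spectrum of $\nabla G^T\nabla G$ before choosing $\lambda_k$. This suggests a question. Suppose that the linear algebra cost nothing, and that all functions and parameters were chosen in the best possible way. How many iterations would still be needed?

For monotone problems the standard upper bound is $O(\sqrt n\log(1/\varepsilon))$ Newton steps from a well centered start (Kojima, Mizuno & Yoshise [1989]). Lee & Sidford [2014] replace $n$ by the rank for linear programs, up to logarithms, by using diagonals of projection matrices (leverage scores). Vladu [2025] obtains the exponent $1/3$ for symmetric M-matrices.

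Most lower bounds for such methods concern a prescribed path or neighborhood. Todd & Ye [1996] prove a bound of order $n^{1/3}$ for long-step primal-dual algorithms. Deza, Nematollahi & Terlaky [2008] come within logarithmic factors of $\sqrt n$ for methods that follow the central path. Allamigeon et al. [2018, 2022] obtain exponential bounds for barrier methods, using data of enormous size. Mulmuley [1999] bounds the depth of parallel algorithms without bit operations, for exact solutions of problems with long data. Oracle bounds, from Nemirovsky & Yudin [1983] to Diakonikolas & Kornowski [2026] and Yudin & Gasnikov [2026], hide part of the problem. They say nothing about a method that is handed $M$ and can invert it.

We hide nothing and prescribe no path. We use only the fact that (1.1) treats all indices alike. For the index-free methods defined in Sections 2 and 6 we prove the following, each for infinitely many $n$.

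1. Methods with *componentwise* nonlinear steps need order $\sqrt n$ steps for constant accuracy, on positive definite problems and on linear programs (Corollary 4.2, Theorem 5.1). They may form full inverses, eigenprojections and exact leverage scores at every step.
2. Methods that may also apply arbitrary functions *entrywise* to matrices need order $n^{1/3}$ steps on both classes (same statements).
3. Methods working with arrays of $2r$ indices need order $n^{\delta}/\log n$ steps on linear programs, with $1/\delta=O(\log 2r)$ (Theorem 6.2).

The algebras used below are those of the Weisfeiler-Leman method in graph theory. Our entrywise step is essentially the walk refinement of Lichter, Ponomarenko & Schweitzer [2019]; see also Geerts [2021]. Lower bounds on the number of refinement rounds go back to Fürer [2001], building on Cai, Fürer & Immerman [1992]. Linear programs were studied from this viewpoint by Grohe et al. [2014] and Anderson, Dawar & Holm [2015]. The refinement bounds concern telling two structures apart exactly. Here the obstruction must keep a constant fraction of its strength along a chain of length $k$, and the cost of arranging this determines the exponents. I know of no earlier bounds of the kinds 1–3.

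We close with notation. The vector of ones is $e$, and $E=ee^T$. Norms are Euclidean unless marked. The operations $|x|$ and $x_+$ act componentwise, and $\mathrm{Diag}(x)$ is the diagonal matrix with diagonal $x$. An *algebra* is a linear space of real square matrices that contains $I$ and is closed under products and transposition. Proofs end with ∎.

## 2. Index-free methods

Let $B^1,\dots,B^s$ be $n\times n$ matrices and let $f:\Re^s\to\Re$ be any function. Their *entrywise image* is the matrix with entries $f(B^1_{il},\dots,B^s_{il})$. Their *componentwise image* is the diagonal matrix with entries $f(B^1_{ii},\dots,B^s_{ii})$.

**2.1 Definition.** *Let $\mathcal A_0$ be the algebra generated by $M$, $\mathrm{Diag}(q)$ and $E$. Let $\mathcal A_{k+1}$ be the algebra generated by $\mathcal A_k$ and all componentwise images of its members. A vector is **reachable in $k$ componentwise steps** if it is the diagonal of a member of $\mathcal A_k$. Reachability in $k$ **entrywise steps** is defined in the same way with entrywise images.*

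A method is *index-free* if its $k$-th iterate is reachable in $k$ steps. An iteration containing several successive nonlinear operations counts as several steps. Entrywise steps include componentwise ones, since $I$ may be one of the arguments.

An inverse is a polynomial in the matrix, and so is any function of a symmetric matrix. Hence an algebra contains the inverses and pseudo-inverses of its members and the eigenprojections of its symmetric members. The same holds for block matrices with blocks in the algebra. The definition does not restrict how scalars and functions are chosen, so all line searches, eigenvalue tests and parameter rules are free.

**2.2 Example.** Consider (1.1) with $x^0$ a multiple of $e$, and suppose that $x^ke^T\in\mathcal A_k$. Then $F(x^k)e^T=Mx^ke^T+\mathrm{Diag}(q)E\in\mathcal A_k$. We have $\nabla G(x^k)=D_1+D_2M$, where $D_1$, $D_2$ and $\mathrm{Diag}(G(x^k))$ are componentwise images of these two matrices. Since $G(x^k)e^T=\mathrm{Diag}(G(x^k))E$, it follows that $x^{k+1}e^T\in\mathcal A_{k+1}$.

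Thus $x^k$ is reachable in $k$ componentwise steps, whatever $\theta$, $\lambda_k$ and $\omega_k$ may be. This includes both of Subramanian's algorithms. The same argument applies to semismooth and smoothing Newton methods, splitting methods, and primal-dual interior point methods, from an index-free start. Barriers weighted by exact leverage scores are covered because these scores are diagonals of matrices in the algebra.

Some restriction on the use of indices is unavoidable with this much freedom. If $\mathrm{Diag}(1,2,\dots,n)$ were available, every vector would be reachable at once.

## 3. Two chains

Let $m\ge4$ and $X=\{1,\dots,b\}\times\{1,\dots,m\}$. Points of $X$ with the same first coordinate form a *group*. Let $P$ be the orthogonal projection on $\Re^X$ that subtracts from each entry the mean of its group. Let $a$ be the indicator vector of the points $(\alpha,1)$, and put $w=Pa=a-e/m$. Then

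$$|w|=(1-2/m)\,a+e/m,\qquad a^Tw=b(1-1/m),\qquad \|w\|_1=2b(1-1/m).\tag{3.1}$$

We use two choices of $b$ and of a matrix $K$ on $\Re^X$.

*Case I.* Take $b=1$ and $K=P$.

*Case II.* Let $m$ be a power of two and $b=m-1$. Let $H$ be Sylvester's Hadamard matrix of order $m$. Number its rows $0,\dots,m-1$ and its columns $1,\dots,m$, so that row $0$ and column $1$ consist of ones. Put

$$K_{(\alpha,u),(\beta,v)}=H_{\alpha v}H_{\beta u}/m .$$

Every entry of $K$ is then $\pm1/m$.

**3.1 Lemma.** *In both cases*

$$K=K^T,\quad K^2=P,\quad KP=PK=K,\quad Ke=0,\quad Ka=w,\quad K|w|=(1-2/m)w .$$

**Proof**

Symmetry is clear. In Case I, $K^2=P$ and $Ka=w$ hold by definition. In Case II,

$$(K^2)_{(\beta,v),(\beta',v')}=\frac1{m^2}\sum_{\alpha=1}^{m-1}H_{\alpha v}H_{\alpha v'}\sum_{u=1}^mH_{\beta u}H_{\beta'u}=\Big(\delta_{vv'}-\frac1m\Big)\delta_{\beta\beta'},$$

and $(Ka)_{(\alpha,u)}=\frac1m\sum_{\beta=1}^{m-1}H_{\beta u}=\delta_{u1}-1/m$. Since $K$ is symmetric and $K^2=P$, it vanishes on the null space of $P$. This gives $KP=PK=K$ and $Ke=0$. The last identity follows from (3.1). ∎

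Fix $T\ge1$. Our indices are the triples $(j,\xi,\sigma)$ with $0\le j\le T$, $\xi\in X$ and $\sigma=\pm1$, so that

$$n=2(T+1)bm .$$

The indices with a given $j$ form *layer $j$*, whose indicator vector is $e^j$. For $y\in\Re^X$, let $U_jy$ and $V_jy$ be the vectors supported on layer $j$ with

$$(U_jy)_{(j,\xi,\sigma)}=y_\xi/\sqrt2,\qquad (V_jy)_{(j,\xi,\sigma)}=\sigma y_\xi/\sqrt2 .$$

These maps are isometries. Their ranges are mutually orthogonal and span $\Re^n$. Also $|V_jy|=U_j|y|$. Put

$$L_j=V_jKU_{j-1}^T\quad(1\le j\le T),\qquad L=\sum_jL_j .$$

Note that $L_{j+1}L_j=0$. A signal arriving in the range of $V_j$ can continue only after a nonlinear operation has moved it to the range of $U_j$. The next lemma shows that no other operation offers a shortcut.

Let $\mathcal F$ be the span of the matrices

$$U_jU_j^T,\quad U_jPU_j^T,\quad V_jV_j^T,\quad V_jPV_j^T,\quad L_j,\quad L_j^T.\tag{3.2}$$

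By Lemma 3.1, $\mathcal F$ is an algebra. For $k\ge0$, let $W_k$ be the subspace spanned by

- all vectors supported on layers $0,\dots,k$,
- the range of $V_{k+1}$ (if $k<T$), and
- the vectors $e^0,\dots,e^T$.

Then $W_k\subseteq W_{k+1}$, and every vector of $W_k$ is constant on each layer $j\ge k+2$. Let $\mathcal N_k$ be the space of matrices whose rows and columns all lie in $W_k$, and put $\mathcal B_k=\mathcal F+\mathcal N_k$.

**3.2 Lemma.** *For every $k\ge0$:*

(1) *$\mathcal B_k$ is an algebra. It contains $E$ and every diagonal matrix supported on layer $0$.*

(2) *The diagonal of each member of $\mathcal B_k$ is constant on each layer $j\ge k+2$.*

(3) *Componentwise images of members of $\mathcal B_k$ lie in $\mathcal B_{k+1}$.*

(4) *In Case II, entrywise images of members of $\mathcal B_k$ lie in $\mathcal B_{k+1}$.*

**Proof**

(1) It suffices to show that the matrices (3.2) map $W_k$ into itself. Those with left factor $U_j$, $j\le k$, or $V_j$, $j\le k+1$, have their range in $W_k$. For the others, note that

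$$U_j^TW_k\subseteq\mathrm{span}\{e\}\quad(j\ge k+1),\qquad V_j^TW_k=0\quad(j\ge k+2).$$

Since $Ke=Pe=0$, each of them annihilates $W_k$, except $U_jU_j^T$, which maps it to multiples of $e^j$. The matrices named in (1) lie in $\mathcal N_0$.

(2) The diagonal of $P$ is constant, so the matrices (3.2) have diagonals constant on every layer. A member of $\mathcal N_k$ has constant $(j,j)$ block for $j\ge k+2$.

(3) By (2), a componentwise image is a diagonal matrix supported on layers $0,\dots,k+1$ plus a combination of the matrices $U_jU_j^T+V_jV_j^T$. The first term is in $\mathcal N_{k+1}$ and the second is in $\mathcal F$.

(4) Let $C$ be an entrywise image of $B^1,\dots,B^s\in\mathcal B_k$. We show that each block of $C$, with rows in layer $j$ and columns in layer $l$, lies in $\mathcal B_{k+1}$ when extended by zeros. By transposition we may assume $j\ge l$. Write the row index as $(j,\xi,\sigma)$ and the column index as $(l,\eta,\tau)$.

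If $j\le k+1$, the block lies in $\mathcal N_{k+1}$. So let $j\ge k+2$. Within the block, the $\mathcal N_k$-part of each $B^i$ then depends only on the column index, and it is constant if also $l\ge k+2$. There are three cases.

*Suppose $l\le j-2$.* The $\mathcal F$-parts vanish on the block. So the block of $C$ depends only on the column index, and is constant if $l\ge k+2$. It therefore lies in $\mathcal N_{k+1}$.

*Suppose $l=j-1$.* The entry of each $B^i$ is determined by the column index and the number $\sigma K_{\xi\eta}$. This number takes only two values, and every function on two points is affine. Hence the entry of $C$ has the form

$$c(\eta,\tau)\,\sigma K_{\xi\eta}+c'(\eta,\tau).$$

If $l=k+1$, the columns of the block lie in the span of $e^{k+2}$ and the range of $V_{k+2}$, and its rows are supported on layer $k+1$. So it lies in $\mathcal N_{k+1}$. If $l\ge k+2$, then $c$ and $c'$ can be taken constant, and the block is a combination of $L_j$ and $e^je^{lT}$.

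*Suppose $l=j$.* Divide the positions of the block into five classes:

- $\xi=\eta$, with $\sigma\tau=1$ or with $\sigma\tau=-1$;
- $\xi\ne\eta$ in the same group, with $\sigma\tau=1$ or with $\sigma\tau=-1$;
- $\xi$ and $\eta$ in different groups.

Each $B^i$ is constant on each class, and hence so is $C$. The indicator matrices of the classes are combinations of

$$U_jU_j^T\pm V_jV_j^T,\qquad U_j(I-P)U_j^T\pm V_j(I-P)V_j^T,\qquad e^je^{jT},$$

all of which lie in $\mathcal B_{k+1}$. ∎

## 4. Positive definite problems

Let $\kappa>1$ and $\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Define

$$Q=L+L^T,\qquad M=(I+\gamma Q)^{-1}(I-\gamma Q),\qquad q=-V_0w.\tag{4.1}$$

On the sum of the ranges of $U_{j-1}$ and $V_j$, the matrix $Q$ acts as $\begin{pmatrix}0&K\\K&0\end{pmatrix}$. It vanishes on the ranges of $V_0$ and $U_T$. Hence $\|Q\|\le1$, and $M$ is symmetric with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. In particular $LCP(M,q)$ has a unique solution $z^*$.

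**4.1 Theorem.** *Let $k\ge0$ and $T=2k+3$, so that $n=4(k+2)bm$. Let $z$ be reachable for the problem (4.1) in $k$ componentwise steps (Case I) or in $k$ entrywise steps (Case II). Then*

$$\|z-z^*\|\ \ge\ \frac12\Big[\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big(1-\frac2m\Big)\Big]^{k+2}\|z^*\| .$$

**Proof**

Put $\rho=\gamma(1-2/m)$ and $x^*=\sum_{j=0}^T\rho^jV_jw$. Then $|x^*|=\sum_j\rho^jU_j|w|$. Since $L^TU_j=0$, Lemma 3.1 gives

$$x^*=\gamma Q|x^*|+V_0w .$$

Put $z^*=x^*_+$ and $y^*=(-x^*)_+$. The last equation reads

$$(I+\gamma Q)y^*=(I-\gamma Q)z^*-V_0w.$$

As $QV_0=0$, this says that $y^*=Mz^*+q$. So $z^*$ is the solution.

The matrix $M$ is a polynomial in $Q$, so $M\in\mathcal F$. By Lemma 3.2 and induction, $\mathcal A_k\subseteq\mathcal B_k$. Hence $z$ is constant on each layer $j\ge k+2$.

Of the two entries $z^*_{(j,\xi,\pm1)}$, one is zero and the other is $\rho^j|w_\xi|/\sqrt2$. The squared distance of such a pair from any pair of equal numbers is at least half its squared norm. With $t=\rho^{2(k+2)}\le1$, we obtain

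$$\frac{\|z-z^*\|^2}{\|z^*\|^2}\ \ge\ \frac12\cdot\frac{\sum_{j=k+2}^{2k+3}\rho^{2j}}{\sum_{j=0}^{2k+3}\rho^{2j}}=\frac12\cdot\frac t{1+t}\ \ge\ \frac t4.\qquad∎$$

**4.2 Corollary.** *Let $k\ge0$. In each of the following cases there is an explicit symmetric positive definite problem of order $n$, with condition number at most $2n$, on which every reachable $z$ satisfies $\|z-z^*\|\ge\|z^*\|/4$:*

(1) *$k$ componentwise steps, with $n=32(k+2)^2$;*

(2) *$k$ entrywise steps, with $k+2$ a power of two and $n<256(k+2)^3$.*

**Proof**

Take $m=8(k+2)$ and $\kappa=(m-1)^2$, so that $\gamma=1-2/m$ and $\kappa\le2n$. By Bernoulli's inequality, $(1-2/m)^{2(k+2)}\ge1/2$. ∎

The following known bound for the modulus method (van Bokhoven [1981]) shows that part (1) is nearly attained.

**4.3 Proposition.** *Let $M$ be symmetric positive definite with condition number at most $\kappa$, and let $q$ be arbitrary. Some $z$ reachable in $k+1$ componentwise steps satisfies*

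$$\|z-z^*\|\le(1+\sqrt\kappa)\gamma^k\|z^*\|.$$

**Proof**

Multiply $M$ and $q$ by a positive scalar so that the spectrum of $M$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Put $y^*=Mz^*+q$. The map

$$x\mapsto(I+M)^{-1}\big((I-M)|x|-2q\big)$$

is a $\gamma$-contraction with fixed point $z^*-y^*$. Start it at $x^0=-q_+$. Since $y^*=(Mz^*+q)_+$, the initial error is at most $\|z^*\|+\|Mz^*\|$. Take $z=x^k_+$, which is reachable as in Example 2.2. ∎

So for condition number at most $2n$ and relative error below $1/4$, the worst-case number of componentwise steps lies between $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$. Letting $m\to\infty$ in Theorem 4.1 shows also that the factor $\gamma$ cannot be improved uniformly in $n$, even by entrywise methods.

## 5. Linear programs

We identify the linear program

$$\min\ c^Tz\quad\text{subject to}\quad Az\ge h,\ z\ge0$$

with its optimality conditions $LCP(M,q)$, where $M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix}$ and $q=\begin{pmatrix}c\\-h\end{pmatrix}$. We call $z$ reachable if it is the primal part of a reachable vector.

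With the indices of Section 3, take

$$A=2\sum_jU_jU_j^T-2L,\qquad h=\sqrt2\,V_0w,\qquad c=e.\tag{5.1}$$

Write $(s_j)_\xi=z_{(j,\xi,1)}+z_{(j,\xi,-1)}$. The program then reads

$$\min\sum_je^Ts_j\quad\text{subject to}\quad s_0\ge\pm w,\qquad s_j\ge\pm Ks_{j-1}\quad(1\le j\le T).$$

Denote its optimal value by $v^*$. It is positive because $s_0\ge|w|$.

**5.1 Theorem.** *Let $T=k+2$, so that $n=2(k+3)bm$. Let $z$ be reachable for (5.1) in $k$ componentwise steps (Case I) or in $k$ entrywise steps (Case II). Then*

$$e^Tz+m\,\|(h-Az)_+\|_1\ \ge\ \frac m{2(k+3)}\,v^* .$$

*In particular, if $m=4(k+3)$, every feasible reachable $z$ costs at least $2v^*$. Here $n=8(k+3)^2$ in Case I. In Case II, where $k+3$ must be a power of two, $n<32(k+3)^3$.*

**Proof**

Consider the $2\times2$ block matrices with blocks in $\mathcal B_k$. They form an algebra, which contains the data because $A\in\mathcal F$ and $h$ is supported on layer $0$. Images are formed block by block. So Lemma 3.2 shows by induction that this algebra contains $\mathcal A_k$. Hence $s_T$ is a multiple of $e$, and $a^Ts_T=e^Ts_T/m$.

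Let $\delta_j$ be the sum of the violations of the constraints in layer $j$. Add the constraints with sign $+$ over the support of $a$. Since $a^TK=a^T-e^T/m$, we get

$$a^Ts_0\ge b(1-1/m)-\delta_0,\qquad a^Ts_j\ge a^Ts_{j-1}-e^Ts_{j-1}/m-\delta_j .$$

Summing these inequalities gives

$$e^Tz/m+\sum_j\delta_j\ge b(1-1/m).$$

On the other hand, $s_j=(1-2/m)^j|w|$ is feasible by Lemma 3.1. By (3.1), $v^*\le2(k+3)\,b(1-1/m)$. ∎

These programs are easy for interior point methods in the usual sense. We have $\|A\|\le4$ and $Ae=A^Te=2e$. The primal point $100n\,e$ and the dual point $e/4$ are strictly feasible, and their complementary products are $50n\,e$ and $50n\,e-h/4$. This is a nearly central start, from which the short-step method of Kojima, Mizuno & Yoshise [1989] needs $O(\sqrt n\log n)$ componentwise steps to reduce the gap below $v^*/10$. So Case I is sharp up to a logarithm here as well.

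## 6. Methods of higher order

An index-free method might also use tensors, or solve lifted linear systems with $n^r$ unknowns. Fix $r\ge1$. We consider arrays $B(\mathbf t)$ indexed by $2r$-tuples $\mathbf t$ of indices, and regard them as $n^r\times n^r$ matrices.

**6.1 Definition.** *Let $\mathcal A_0$ be the algebra generated by all arrays whose entry at $\mathbf t$ is a function of the numbers $M_{t_it_l}$, $q_{t_i}$ and $\delta_{t_it_l}$, $1\le i,l\le2r$. Let $\mathcal A_{k+1}$ be the algebra generated by all arrays*

$$f\big(B^1(\mathbf t\circ\pi_1),\dots,B^s(\mathbf t\circ\pi_s)\big),\tag{6.1}$$

*where $B^i\in\mathcal A_k$, $f$ is arbitrary, and each $\pi_i$ maps $\{1,\dots,2r\}$ to itself. A vector $z$ is **reachable in $k$ steps of order $r$** if $z_u=B(u,\dots,u)$ for some $B\in\mathcal A_k$ and all $u$.*

**6.2 Theorem.** *Let $d$ be the least positive integer with $2^d>3r(d+7)$. There is $c_r>0$ such that, for infinitely many $n$, some linear program with $n$ variables and constraints in all has the following properties.*

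(1) *Its nonzero coefficients have absolute values in $[1/n,1]$, and its optimal value $v^*$ is positive.*

(2) *If $z$ is reachable in $k\le c_r\,n^{1/(d+7)}/\log n$ steps of order $r$, and violates no constraint by more than $1/n$, then $c^Tz\ge2v^*$.*

The construction borrows the layer-by-layer checking of multilinear polynomials from Goldwasser, Kalai & Rothblum [2015]. It combines this with a hidden group of shifts in the manner of Cai, Fürer & Immerman [1992], and with the commutator device of Ben-Or & Cleve [1992].

### 6.3 The program

Put $\Delta=16^d$. Let $m\ge8\Delta$ be a power of two, let $\mathbb F$ be the field with $m$ elements, and put $T=m/4$. Let $Y=(\mathbb F^2)^{\otimes d}$ be the space of polynomials in $x_1,\dots,x_d$ of degree at most one in each variable. Put $S=Y^3$, and regard $g\in S$ as a map $\mathbb F^d\to\mathbb F^3$.

For distinct $\alpha,\beta\in\{1,2,3\}$ and a linear map $Z$ of $Y$, let $R_{\alpha\beta}(Z)$ be the invertible map of $S$ that adds $Z$ applied to component $\beta$ to component $\alpha$. It is a *gate in direction $i$* if $Z$ acts on the $i$-th tensor factor only. Let $\ell$ be a line parallel to the $i$-th axis. For such a gate $\tau$, the restriction of $\tau g$ to $\ell$ depends only on that of $g$. So $\tau$ acts linearly on the affine maps $\ell\to\mathbb F^3$.

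Let $\tau_1,\dots,\tau_T$ be gates, to be chosen below. The variables are $z(j,x,v)\ge0$ for $0\le j\le T$, $x\in\mathbb F^d$ and $v\in\mathbb F^3$. The objective is the average of the variables $z(T,x,v)$. The constraints are

$$z(0,x,v)\ge\delta_{v0},\tag{6.2}$$

$$z\big(j,x,(\tau_j\phi)(x)\big)\ge\frac1m\sum_{y\in\ell}z\big(j-1,y,\phi(y)\big).\tag{6.3}$$

There is one constraint (6.3) for each $(j,x,\phi)$ with $j\ge1$. Here $\ell$ is the line through $x$ in the direction of $\tau_j$, and $\phi:\ell\to\mathbb F^3$ is affine. The number of variables and constraints satisfies $m^{d+6}\le n\le m^{d+7}$.

Each variable or constraint has a *layer* $j$, a *value* $v$ or $\phi$, and a *site*, which consists of its kind (variable or constraint) and the pair $(j,x)$. There are $2(T+1)m^d\le m^{d+1}$ sites.

For $g\in S$ put $g_0=g$ and $g_j=\tau_jg_{j-1}$. Let $g$ act on the indices by adding $g_j(x)$ to a value $v$, and $g_{j-1}|_\ell$ to a value $\phi$. This action preserves sites. The *shift* at a site is given by at most six linear functionals of $g$. The action preserves $M$, and it preserves $q$ outside layer $0$.

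For $0\le p<T/\Delta$, the layers $p\Delta+1,\dots,(p+1)\Delta$ form *epoch $p$*.

**6.4 Lemma.** *The gates can be chosen with the following property. Take any epoch, any list of $3r$ sites outside it, and any $g\in S$. Then some $g'\in S$ has zero shift at the listed sites before the epoch, and the same shift as $g$ at those after it.*

**Proof**

For $\{\alpha,\beta,\mu\}=\{1,2,3\}$ we have

$$R_{\alpha\beta}(Z+Z')=R_{\alpha\beta}(Z)R_{\alpha\beta}(Z'),$$

$$R_{\alpha\beta}(ZZ')=R_{\alpha\mu}(Z)R_{\mu\beta}(Z')R_{\alpha\mu}(-Z)R_{\mu\beta}(-Z').$$

By the second identity and induction on the number of factors, $R_{\alpha\beta}(Z_1\otimes\dots\otimes Z_d)$ is a product of at most $4^{d-1}$ gates. Every $Z$ is a sum of $4^d$ such tensor products. So any product of three maps $R_{\alpha\beta}(Z)$ is a product of $\Delta$ gates, after padding with identity gates.

Independently for each epoch, choose $Z,Z',Z''$ uniformly at random. Let the gates of the epoch multiply to the map $\Gamma$ with

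$$\Gamma^T=R_{31}(Z'')R_{23}(Z')R_{12}(Z).$$

This is possible because $R_{\alpha\beta}(Z)^T=R_{\beta\alpha}(Z^T)$. Let $\psi=(\psi_1,\psi_2,\psi_3)\ne0$. If $\psi_2\ne0$, the first component of $\Gamma^T\psi$ is uniformly distributed. If $\psi_3\ne0$, the second is. Otherwise $\psi_1\ne0$, and the third is. Hence for any $\psi'$,

$$\mathrm{Prob}(\Gamma^T\psi=\psi')\le m^{-2^d}.\tag{6.4}$$

Fix epoch $p$ and a list of sites outside it, and condition on the other epochs. The shifts at the earlier sites are then fixed functionals of $g_{p\Delta}$. The shifts at the later sites are fixed functionals of $g_{(p+1)\Delta}=\Gamma g_{p\Delta}$. The required $g'$ exists for every $g$ if the two families, viewed as functionals of $g_{p\Delta}$, have spans that meet only in $0$.

If this fails, then $\Gamma^T\psi=\psi'$ for some combination $\psi\ne0$ of the later functionals and some combination $\psi'$ of the earlier ones. There are at most $m^{18r}$ choices of coefficients, at most $m^{3r(d+1)}$ lists, and fewer than $m$ epochs. By (6.4), the probability of any failure is less than $m^{1+3r(d+7)-2^d}\le1$. ∎

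Fix such gates. Call an array $B$ *$p$-invariant* if $B(g\mathbf t)=B(\mathbf t)$ whenever $g\in S$ fixes every entry of $\mathbf t$ that lies in a layer $j\le p\Delta$. A $p$-invariant array is $p'$-invariant for all $p'\ge p$. The generators of $\mathcal A_0$, and $I$, are $0$-invariant. Linear combinations, transposition and the operations (6.1) preserve $p$-invariance.

**6.5 Lemma.** *Let $p'=p+3r+1$ with $p'\Delta\le T$. If $B$ and $C$ are $p$-invariant, then $BC$ is $p'$-invariant.*

**Proof**

Let $\mathbf i,\mathbf l$ be $r$-tuples, and let $g$ fix their entries in layers $j\le p'\Delta$. In the sum

$$(BC)(\mathbf i,\mathbf l)=\sum_{\mathbf u}B(\mathbf i,\mathbf u)\,C(\mathbf u,\mathbf l),$$

consider the terms in which $\mathbf u$ has a given list of sites. One of the epochs $p,\dots,p+3r$ contains none of the $3r$ sites of $\mathbf i,\mathbf u,\mathbf l$. Apply Lemma 6.4 to this epoch.

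The resulting $g'$ acts like $g$ on $\mathbf i$ and $\mathbf l$, because both fix the entries before the epoch. It also fixes all entries of $\mathbf i,\mathbf u,\mathbf l$ in layers $j\le p\Delta$. Hence

$$B(g\mathbf i,g'\mathbf u)\,C(g'\mathbf u,g\mathbf l)=B(\mathbf i,\mathbf u)\,C(\mathbf u,\mathbf l).$$

The element $g'$ depends on $\mathbf u$ only through its sites, and it permutes the tuples with those sites. Summing over these tuples, and then over all lists of sites, gives $(BC)(g\mathbf i,g\mathbf l)=(BC)(\mathbf i,\mathbf l)$. ∎

**Proof of Theorem 6.2**

We first bound the optimal value. Put $\bar z(j,x,0)=1$, and $\bar z(j,x,v)=j/m$ for $v\ne0$. Clearly (6.2) holds. If $(\tau_j\phi)(x)=0$, then (6.3) holds because $\bar z\le1$. Otherwise $\phi\ne0$, so $\phi$ vanishes at no more than one point of $\ell$. The right side of (6.3) is then at most $1/m+(j-1)/m$. Thus $\bar z$ is feasible and

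$$v^*\le1/4+m^{-3}.$$

The constraints with $\phi=0$ force $z(T,x,0)\ge1$ at every feasible point, so $v^*>0$. The nonzero coefficients have absolute values $1$, $1/m$ or $m^{-d-3}$. This proves (1).

Next we locate the reachable vectors. For any set of generators, the spans of the products of length at most $1,2,3,\dots$ increase strictly until they stabilize. So an algebra of $n^r\times n^r$ matrices is spanned by products of at most $n^{2r}$ generators and their transposes. Such products are obtained in $\nu=\lceil2r\log_2n\rceil$ rounds of pairwise multiplication.

By Lemma 6.5 and induction, every member of $\mathcal A_k$ is $p$-invariant with $p=(k+1)(3r+1)\nu$, provided that $p\Delta<T$. Since $T\ge n^{1/(d+7)}/4$, this proviso holds for the $k$ in (2) when $c_r$ is small and $m$ is large. Then a reachable $z$ is invariant on layer $T$ under every $g\in S$. As $g_T(x)$ takes all values in $\mathbb F^3$, the number $z(T,x,v)$ does not depend on $v$.

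Finally, suppose that no constraint is violated by more than $1/n\le1/m$. The constraints (6.2), and (6.3) with $\phi=0$, give $z(T,x,0)\ge1-(T+1)/m$ for all $x$. Therefore

$$c^Tz\ \ge\ 3/4-1/m\ \ge\ 2(1/4+m^{-3})\ \ge\ 2v^*.\qquad∎$$

### 6.6 Remarks

1. The problems (4.1) satisfy the regularity conditions used by Subramanian for local convergence. All principal minors of $M$ are positive, and $z^*+y^*=|x^*|>0$. The delay comes neither from degeneracy nor from spurious stationary points of $\|G\|^2$.

2. The bounds grow with the required accuracy. Take $\gamma=1-2/m$ in Theorem 4.1, and use $(1-2/m)^{m/2}\ge1/4$. The relative error is then at least $\frac12\,2^{-32(k+2)^2/n}$ in Case I, and at least $\frac12\,2^{-16(k+2)^{3/2}/\sqrt n}$ in Case II.

3. The theorems do not cover successive overrelaxation, pivot rules that break ties by index, or methods that use random vectors, including random starting points. Nor do they cover methods such as Josephy's [1979], which solve a complementarity subproblem in one step. The bounds concern the vector produced, not an estimate of the optimal value alone.

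4. I have not shown that the exponent $1/3$ is sharp for entrywise methods. I also do not know whether the exponent in Theorem 6.2 can be made independent of $r$.
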